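# Limits of clustering-based preconditioning for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Cao, Laird and Zavala precondition the KKT system of a two-stage stochastic program with a small weighted set of its scenarios. We determine how far such compression can go on a scenario tree. The setting is one KKT system of a convex quadratic program with $h$ recourse stages, at most $n$ variables per node, and recourse matrices of full row rank. The preconditioner is built from a subtree with arbitrary positive real weights, and the ratio of the extreme preconditioned eigenvalues must be at most $\kappa$, where $\kappa\ge 1+1/h$. Let
$$\beta=n\Big(1+\min\Big\{\frac n\kappa,\sqrt{\frac h{\kappa-1}}\Big\}\Big).$$
We prove that a suitable subtree with at most $(c_1\beta)^h$ scenarios always exists, and that some linear programs require $(c_2\beta/\log(e\kappa))^h$ scenarios. Here $c_1,c_2>0$ are absolute constants. For fixed $\kappa$, the worst-case effective branching factor is therefore of order $n\min\{n,\sqrt h\}$. Node-by-node use of known sparsification theorems gives $n\min\{n,h^2\}$.

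**Keywords** Preconditioning · Interior-point · Multistage · Scenario tree · Spectral sparsification · Lower bounds

## 1 Preliminaries

Let $\mathcal V$ be a finite tree with root $0$ and all leaves at depth $h\ge1$. Its leaves are the *scenarios*. A node $v$ has parent $a(v)$, children $\mathcal S_v$, and subtree $\mathcal V_v$. The problem of interest is
$$\begin{aligned}\min\ &\sum_{v\in\mathcal V}p_v\Big(\tfrac12x_v^TQ_vx_v+d_v^Tx_v\Big)\\ \text{s.t. }&W_0x_0=b_0,\qquad T_vx_{a(v)}+W_vx_v=b_v\ \ (v\ne0),\qquad x_v\ge0\ \ (v\in\mathcal V).\end{aligned}\tag{1}$$
Throughout, $p_v>0$, $Q_v\succeq0$, each $W_v$ has full row rank, and each $x_v$ has at most $n$ entries. The number of children of a node is unrestricted.

Fix an interior-point iterate with bound multipliers $\nu_v>0$. The *KKT matrix* $K$ is formed from the equality constraints of (1) and the Hessian blocks
$$H_v:=p_vQ_v+\operatorname{diag}(x_v)^{-1}\operatorname{diag}(\nu_v)\succ0.$$
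Elimination from the leaves upward produces the matrices
$$N_v:=\sum_{s\in\mathcal S_v}M_s,\qquad M_v:=T_v^T\big(W_v(H_v+N_v)^{-1}W_v^T\big)^{-1}T_v.$$
The Schur complement at the root is
$$Z=\begin{bmatrix}G&W_0^T\\W_0&0\end{bmatrix},\qquad G:=H_0+N_0.$$

We write $\langle A,B\rangle:=\operatorname{tr}(A^TB)$ and $A[X]:=\operatorname{tr}(X^TAX)$. The Euclidean and Frobenius norms are $\|\cdot\|$, and the spectral norm is $\|\cdot\|_{\rm op}$. Coordinate vectors are $e_s$, the vector of ones is $\mathbf 1$, and logarithms are natural. For $A\succeq0$,
$$A[\Xi]\ge2\langle AX,\Xi\rangle-A[X].\tag{2}$$

For $v\ne0$, the number $M_v[X]$ is the minimum of $(H_v+N_v)[Y]$ subject to $T_vX+W_vY=0$. The minimizer has the form $Y=J_vX$, and the optimality conditions give
$$M_v=J_v^T(H_v+N_v)J_v,\tag{3}$$
$$\langle(H_v+N_v)J_vX,\Upsilon\rangle=\langle M_vX,\Xi\rangle\quad\text{whenever }T_v\Xi+W_v\Upsilon=0.\tag{4}$$

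## 2 Clustering setting

We first place the results among earlier work, and then define the class of preconditioners to which they apply.

### 2.1 Related work and contributions

Classical scenario reduction approximates the distribution of the data [8]. Its limits in transport distances are studied in [16] for a single distribution and in [13] for processes. A different use of reduction leaves the optimization problem intact and builds only a preconditioner from fewer scenarios. Petra and Anitescu [12] do this by sampling. Cao, Laird and Zavala [4] do it by clustering inside the solver. They obtain a sparse compressed matrix, report compression rates of up to 94 %, and name the multistage extension as future work. Multistage KKT systems also have recursive solvers [7, 17] that work on the full tree.

The strongest general bounds we know for the size of a compressed tree follow from spectral sparsification. We will use the following extension of the theorem of Batson, Spielman and Srivastava [3].

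**Sparsification theorem** (de Carli Silva, Harvey and Sato [5, Theorem 3]) *Given finitely many matrices $B_j\succeq0$ of order $n$ and $\epsilon\in(0,1)$, there are $y_j\ge0$, of which $O(n/\epsilon^2)$ are nonzero, such that $\sum_jB_j\preceq\sum_jy_jB_j\preceq(1+\epsilon)\sum_jB_j$.*

For two stages, $O(n)$ scenarios therefore give a bounded condition number. On a tree, errors made at successive levels multiply. Applying the theorem at every node with $\epsilon\asymp1/h$ retains $O(nh^2)$ children per node. With $O(n)$ children per node, the resulting guarantee on the condition number is $e^{O(h)}$. Carathéodory's theorem gives an exact compression with $n(n+1)/2$ children per node.

We prove that, for a fixed condition number, the correct order is $n\min\{n,\sqrt h\}$, measured by the $h$-th root of the number of retained scenarios. Theorem 1 gives the upper bound. It is an existence result and uses real weights. Theorem 2 gives the lower bound. It allows arbitrary weights, so it covers every choice of features and every clustering algorithm. The dependence on the condition number matches up to one logarithm. We are not aware of an earlier lower bound for this question in which the branching factor grows with the horizon.

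Several ingredients have antecedents. Moving weights inside a subspace that preserves linear constraints and cancels the first-order error comes from discrepancy-based sparsification [11, 15]. Deleting one term at a time while controlling an inverse is used in subset selection [1]. Error accumulation under repeated sparsification is controlled by a matrix martingale in [10], for Laplacians. Our lower bound combines Pisier's use of uniform convexity for martingales [14] with an inequality of Ball, Carlen and Lieb [2]. Its construction is related to the observation that trees with few branches admit arbitrage [6].

### 2.2 Multistage clustering-based preconditioner

A *compression* is a vector $w\in\mathbb R_+^{\mathcal V}$ with $w_0=1$ whose support is a subtree containing the root. Its *size* is the number of leaves of that subtree. Compressions of $\mathcal V_v$ are defined in the same way, with $w_v=1$. The *compressed matrix* is the KKT matrix of the supporting subtree, with $H_v$ replaced by $w_vH_v$.

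Clustering produces compressions as follows. Partition the children of each retained node and keep one representative per cluster. Give it the weight of its parent times the cardinality of its cluster.

For any $w\ge0$ and $v\ne0$, define $M_v(w)\succeq0$ by
$$M_v(w)[X]:=\min\Big\{\sum_{u\in\mathcal V_v}w_uH_u[Y_u]\ :\ Y_{a(v)}=X,\ \ T_uY_{a(u)}+W_uY_u=0\ \ (u\in\mathcal V_v)\Big\}.$$
Equivalently,
$$M_v(w)[\Xi]=\min\Big\{w_vH_v[\Upsilon]+\sum_{s\in\mathcal S_v}M_s(w)[\Upsilon]\ :\ T_v\Xi+W_v\Upsilon=0\Big\}.\tag{5}$$
As a minimum of linear functions, $M_v(w)$ is positively homogeneous and superadditive in $w$. Inserting the minimizers of the full tree gives a majorant that is linear in $w$:
$$M_v(w)\preceq U_v(w):=J_v^T\Big(w_vH_v+\sum_{s\in\mathcal S_v}U_s(w)\Big)J_v.\tag{6}$$

Subtrees of weight zero impose no restriction, because each $W_u$ has full row rank. The root Schur complement $\bar Z$ of the compressed matrix is thus obtained from $Z$ by replacing $G$ with
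$$G(w):=H_0+\sum_{s\in\mathcal S_0}M_s(w).$$

The preconditioner $\bar K$ is the matrix $K$ with $H_0$ replaced by $H_0+G(w)-G$. Its root Schur complement is $\bar Z$. Applying it requires one solve with the compressed matrix and exact solves with the blocks below the root. Those blocks are KKT matrices of depth $h-1$. For $h=1$ and cardinality weights, $\bar K$ is the preconditioner in [4, Eq. (27)].

Block elimination shows that $\bar K^{-1}K$ is similar to $\operatorname{blkdiag}\{I,\bar Z^{-1}Z\}$. For $\lambda\ne1$, the equation $Z(x,y)=\lambda\bar Z(x,y)$ is solvable in $y$ exactly when $W_0x=0$ and $(G-\lambda G(w))x\in\operatorname{range}W_0^T$. Hence, as usual for constraint preconditioners [9], the spectrum consists of $1$ and the eigenvalues of the pencil $(G,G(w))$ on $\ker W_0$.

We write $\operatorname{cond}(w)$ for the ratio of the largest to the smallest eigenvalue of $\bar K^{-1}K$, and call it the condition number of $w$.

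## 3 Preconditioner properties

This section proves the upper bound. We do not approximate every $N_v$ in every direction. Instead, we follow one test matrix down the tree, and recover a spectral bound at the root by separation.

Fix an integer $k\ge2$ and put $C:=1000kn$. Test matrices are assumed to have more than $k$ columns, since zero columns can be appended. For $R\succeq0$, let $\tau(R)$ be the sum of its $k$ largest eigenvalues, and define
$$\Psi(R):=\operatorname{tr}R+\frac1k\big(\operatorname{tr}R-\tau(R)\big).$$
By monotonicity of eigenvalues, for $R,R'\succeq0$,
$$\Psi(R+R')\ge\Psi(R)+\operatorname{tr}R',\qquad\tau(R+R')\ge\tau(R).\tag{7}$$

The first lemma thins the children of one node. It reproduces the $k$ leading directions exactly. The second term of $\Psi$ pays for the error in the other directions.

**Lemma 1** *Let $M_s\succeq0$ be finitely many matrices of the same order, at most $n$, with sum $N$. Let $Y,Y'$ be matrices and $R:=Y^TNY$. There are weights $\omega_s\ge0$, at most $C$ of them nonzero, and a matrix $\tilde Y$ such that*
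$$\sum_s\omega_sM_s\tilde Y=NY,\qquad\sum_s\omega_sM_s[Y']=N[Y'],\tag{8}$$
$$\sum_s\omega_s\Psi(\tilde Y^TM_s\tilde Y)\le\Psi(R)+\frac{\tau(R)}{k^2}.\tag{9}$$

*Proof* If $N=0$, take $\omega=0$. Otherwise, restrict to the range of $N$ and assume $N\succ0$. After multiplying $Y$ on the right by an orthogonal matrix, we may assume that $R$ is diagonal with nonincreasing entries. Write $Y=[Y_1\ Y_2]$, where $Y_1$ has $k$ columns, and put
$$E:=N[Y_2]=\operatorname{tr}R-\tau(R),\qquad D:=\sum_s\|M_s^{1/2}Y_2\|_{\rm op}^2.$$

Starting from $\omega=\mathbf 1$, we delete indices one at a time. With $N_\omega:=\sum_s\omega_sM_s$, we maintain $N_\omega\succ0$ and
$$N_\omega Y_1=NY_1,\quad N_\omega[Y']=N[Y'],\quad N_\omega[Y_2]=E,\quad\sum_s\omega_s\|M_s^{1/2}Y_2\|_{\rm op}^2=D.\tag{10}$$
For the current weights, define
$$\tilde Y_2:=N_\omega^{-1}NY_2,\qquad\delta:=N_\omega[\tilde Y_2-Y_2],\qquad\tilde D:=\sum_s\omega_s\|M_s^{1/2}\tilde Y_2\|_{\rm op}^2.$$
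Expanding $\delta$, and using (10) and the triangle inequality, we get
$$E+\delta=N_\omega[\tilde Y_2]=N_\omega^{-1}[NY_2],\qquad\tilde D\le2D+2\delta,\qquad D\le2\tilde D+2\delta.\tag{11}$$

*One deletion.* Suppose that $\omega$ has $m>C$ nonzero entries. The numbers $\omega_s\operatorname{tr}(N_\omega^{-1}M_s)$ sum to at most $n$. They are therefore at most $2n/m$ on a subset $\mathcal L$ of the support with $|\mathcal L|\ge m/2$. For $\xi\in\mathbb R^{\mathcal L}$, put
$$\Delta(\xi):=\sum_{s\in\mathcal L}\xi_s\omega_sM_s,\qquad\phi(\xi):=N_\omega^{-1}[\Delta(\xi)\tilde Y_2].$$

Consider the update $\omega_s':=\omega_s(1-\xi_s)$ on $\mathcal L$. We require that it preserve (10) and that $\Delta(\xi)[\tilde Y_2]=0$. These are at most $kn+4\le5kn$ homogeneous linear conditions on $\xi$. Let $\Pi$ be the orthogonal projector onto their solution space. Since $\sum_s(1-\Pi_{ss})\le5kn$, at least $m/2-25kn\ge m/4$ indices satisfy $\Pi_{ss}\ge4/5$.

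The quadratic form $\phi$ is positive semidefinite, so
$$\sum_{s\in\mathcal L}\phi(\Pi e_s)\le\sum_{s\in\mathcal L}\phi(e_s)\le\sum_{s\in\mathcal L}\omega_s^2\operatorname{tr}(N_\omega^{-1}M_s)\,\|M_s^{1/2}\tilde Y_2\|_{\rm op}^2\le\frac{2n\tilde D}m.$$
Hence there is an $s$ with $\Pi_{ss}\ge4/5$ for which $\xi:=\Pi e_s/\Pi_{ss}$ satisfies
$$\phi(\xi)\le\frac{25}{16}\cdot\frac4m\cdot\frac{2n\tilde D}m\le\frac{25n(D+\delta)}{m^2}.$$
We have $\xi_s=1$ and $\|\xi\|^2\le5/4$, so all other entries of $\xi$ lie in $[-\frac12,\frac12]$. The update deletes exactly the index $s$, and
$$N_{\omega'}\succeq\tfrac12(N_\omega-\omega_sM_s)\succeq\tfrac12(1-2n/m)N_\omega\succeq\tfrac14N_\omega.$$
With $\Delta=\Delta(\xi)$, we have the identity
$$N_{\omega'}^{-1}=N_\omega^{-1}+N_\omega^{-1}\Delta N_\omega^{-1}+N_\omega^{-1}\Delta N_{\omega'}^{-1}\Delta N_\omega^{-1}.$$
Together with (11), it shows that $\delta$ increases by $\Delta[\tilde Y_2]+N_{\omega'}^{-1}[\Delta\tilde Y_2]\le4\phi(\xi)$. Thus $D+\delta$ grows by a factor of at most $1+100n/m^2$.

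*The final weights.* Initially $\delta=0$. When at most $C$ indices remain,
$$\delta\le(e^{100n/C}-1)D\le\frac D{9k},\qquad\text{so}\qquad\tilde D\ge\frac D2-\delta\ge(k+1)\delta.\tag{12}$$
The matrix $\tilde Y:=[Y_1\ \tilde Y_2]$ satisfies (8). Put $R_s:=\tilde Y^TM_s\tilde Y$.

Recall that $\tau(R_s)$ is the largest trace of $R_s$ on a $k$-dimensional subspace. Choose the subspace spanned by the best $k-1$ of the first $k$ coordinate vectors and a leading eigenvector of the lower right block. This gives
$$\tau(R_s)\ge(1-1/k)M_s[Y_1]+\|M_s^{1/2}\tilde Y_2\|_{\rm op}^2.$$
Summing with weights $\omega_s$ and using (10) and (11),
$$\sum_s\omega_s\Psi(R_s)\le\operatorname{tr}R+\delta+\frac1k\Big(\frac{\tau(R)}k+E+\delta-\tilde D\Big).$$
Inequality (9) now follows from (12). □

To iterate the lemma, we need two notions. A compression $w$ of $\mathcal V_v$ is *calibrated to $X'$* if $U_v(w)[X']=M_v[X']$. It *carries $X$ at cost $\mathcal E$* if
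$$M_v(w)[\Xi]\ge2\langle M_vX,\Xi\rangle-\mathcal E\qquad\text{for all }\Xi.\tag{13}$$
By (2), the full subtree carries $X$ at cost $M_v[X]$. The next lemma shows that the additional cost of compression need only grow linearly with the height.

**Lemma 2** *Let $v\ne0$ have $t$ levels below it, and let $X,X'$ be given.*

*(i) If $X$ has at most $k$ nonzero columns, some compression of $\mathcal V_v$ of size at most $C^t$ is calibrated to $X'$ and carries $X$ at cost $M_v[X]$.*

*(ii) For every $X$, some compression of $\mathcal V_v$ of size at most $(t+1)C^t$ is calibrated to $X'$ and carries $X$ at cost $(1+16t/k^2)\,\Psi(X^TM_vX)$.*

*Proof* For $t=0$, both claims follow from (2). We proceed by induction, with $Y:=J_vX$ and $Y':=J_vX'$.

Suppose that $\omega$ and $\tilde Y$ satisfy (8) for the children of $v$. Suppose also that, whenever $\omega_s>0$, a compression $w^s$ of $\mathcal V_s$ is calibrated to $Y'$ and carries $\tilde Y$ at cost $\mathcal E_s$. Then $w:=e_v+\sum_s\omega_sw^s$ is calibrated to $X'$, by (3), (6) and (8). Moreover, for every $\Upsilon$,
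$$H_v[\Upsilon]+\sum_s\omega_sM_s(w^s)[\Upsilon]\ge2\langle(H_v+N_v)Y,\Upsilon\rangle-H_v[Y]-\sum_s\omega_s\mathcal E_s.$$
By (4) and (5), $w$ carries $X$ at cost
$$H_v[Y]+\sum_s\omega_s\mathcal E_s.\tag{14}$$

For (i), take $\tilde Y=Y$, which has at most $k$ nonzero columns. Then (8) consists of at most $kn+1\le C$ linear equations, solved by $\omega=\mathbf 1$. A basic nonnegative solution has at most $C$ nonzero entries. By induction, (14) equals $(H_v+N_v)[Y]=M_v[X]$.

For (ii), abbreviate
$$\gamma:=1+\frac{16(t-1)}{k^2},\qquad\psi:=\Psi(X^TM_vX),\qquad\tau:=\tau(X^TM_vX).$$
Use Lemma 1 and the induction hypothesis in (14), followed by (3) and (7). This yields a calibrated compression of size at most $tC^t$ that carries $X$ at cost
$$\gamma\,(\psi+\tau/k^2).\tag{15}$$
If $\gamma\tau\le16\psi$, the claim follows.

Suppose that $\gamma\tau>16\psi$. Property (13) is invariant under orthogonal transformations of the columns, so assume that $X^TM_vX$ is diagonal and nonincreasing. Write $X=X_1+X_2$, where $X_1$ retains the first $k$ columns and is zero elsewhere.

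By (i), a calibrated compression $w^1$ of size at most $C^t$ carries $X_1$ at cost $\tau$. The matrix $X_2^TM_vX_2$ has $\Psi$-value at most $\psi-\tau$ and $\tau$-value at most $\tau$. Applying (15) to $X_2$ gives a calibrated compression $w^2$ of size at most $tC^t$ that carries $X_2$ at cost $\gamma(\psi-\tau/2)$.

Put $\theta:=\tau/(4\psi)\in(0,\frac14]$ and $w:=\theta w^1+(1-\theta)w^2$. This compression is calibrated to $X'$ and has size at most $(t+1)C^t$. Apply (13) to $w^1$ at $\theta\Xi$ and to $w^2$ at $(1-\theta)\Xi$. By superadditivity, $w$ carries $X$ at cost
$$\frac\tau\theta+\frac{\gamma\psi(1-2\theta)}{1-\theta}\le4\psi+\gamma\psi(1-\theta)=\gamma\psi+4\psi-\frac{\gamma\tau}4<\gamma\psi.\qquad\square$$

We can now pass from test matrices to all directions at once.

**Theorem 1** *There is an absolute constant $c_1$ with the following property. For every problem (1), every interior iterate, and every $\kappa\ge1+1/h$, there is a compression $w$ with $\operatorname{cond}(w)\le\kappa$ and size at most*
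$$\Big[c_1n\Big(1+\min\Big\{\frac n\kappa,\sqrt{\frac h{\kappa-1}}\Big\}\Big)\Big]^h.$$

*Proof* Let $k$ be the smallest integer with $k\ge2$ and $k\ge\min\{2n/\kappa,\ 10\sqrt{h/(\kappa-1)}\}$. Put
$$\Gamma:=\min\Big\{\max\Big\{1,\frac nk\Big\},\ \Big(1+\frac1k\Big)\Big(1+\frac{16h}{k^2}\Big)\Big\},\qquad\epsilon:=\frac1{12h}.$$
We claim that $\Gamma\le(\kappa+1)/2$. This is clear if $k\ge2n/\kappa$. Otherwise $k\ge10\sqrt{h/(\kappa-1)}\ge10/(\kappa-1)$, and
$$\Gamma\le1+\frac1k+\frac{24h}{k^2}\le1+0.34(\kappa-1).$$
Since $(1+\epsilon)^3\le1+1/(3h)\le2\kappa/(\kappa+1)$, we have $(1+\epsilon)^3\Gamma\le\kappa$.

For $s\in\mathcal S_0$, let $\mathcal W_s$ be the set of compressions of $\mathcal V_s$ of size at most $hC^{h-1}$. For all $\Sigma,\Sigma'\succeq0$, there is a $w^s\in\mathcal W_s$ with
$$\langle\Sigma,M_s(w^s)\rangle\ge\langle\Sigma,M_s\rangle/\Gamma,\qquad\langle\Sigma',U_s(w^s)\rangle=\langle\Sigma',M_s\rangle.\tag{16}$$
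To see this, write $\Sigma=XX^T$ and $\Sigma'=X'X'^T$, where $X$ has at most $n$ nonzero columns. If the second term defines $\Gamma$, use Lemma 2(ii) and put $\Xi=\Gamma X$ in (13). If the first term does, let $X_1$ retain the $k$ columns that contribute most to $M_s[X]$. Lemma 2(i) then gives $M_s(w^s)[X]\ge M_s(w^s)[X_1]\ge M_s[X_1]\ge M_s[X]/\Gamma$.

Let $\mathcal K$ be the convex hull of the pairs
$$\Big(H_0+\sum_sM_s(w^s),\ H_0+\sum_sU_s(w^s)\Big),\qquad w^s\in\mathcal W_s.$$
We show that $\mathcal K$ meets the open convex set
$$\mathcal O:=\Big\{(A,B):A\succ\frac G{(1+\epsilon)\Gamma},\ \ B\prec(1+\epsilon)G\Big\}.$$
If not, a nonzero functional $\langle\Sigma,A\rangle-\langle\Sigma',B\rangle$ is bounded above on $\mathcal K$ by its infimum on $\mathcal O$. Finiteness of that infimum forces $\Sigma,\Sigma'\succeq0$, and its value is
$$\frac{\langle\Sigma,G\rangle}{(1+\epsilon)\Gamma}-(1+\epsilon)\langle\Sigma',G\rangle.$$
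By (16), some point of $\mathcal K$ has value at least $\langle\Sigma,G\rangle/\Gamma-\langle\Sigma',G\rangle$. This is strictly larger because $G\succ0$, a contradiction.

Hence there are finitely many $\lambda_j\ge0$ and $w^j\in\mathcal W_{s_j}$ such that
$$\Big(H_0+\sum_j\lambda_jM_{s_j}(w^j),\ H_0+\sum_j\lambda_jU_{s_j}(w^j)\Big)\in\mathcal O.$$
Apply the sparsification theorem to the matrices $\lambda_j\operatorname{blkdiag}\{M_{s_j}(w^j),U_{s_j}(w^j)\}$. It gives coefficients $y_j\ge0$, of which $O(nh^2)$ are nonzero. Set $w:=e_0+\sum_jy_j\lambda_jw^j$. Superadditivity and (6) give
$$\frac G{(1+\epsilon)\Gamma}\preceq G(w)\preceq(1+\epsilon)^2G,$$
so $\operatorname{cond}(w)\le\kappa$. The size of $w$ is $O(nh^3C^{h-1})$. The bound follows from $C=1000kn$ and $h^3\le3^h$. □

Taking $\kappa=1+h$ shows that $(2c_1n)^h$ scenarios suffice for a condition number that is *linear* in the horizon.

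## 4 Worst-case instances

We now construct linear programs on which Theorem 1 is nearly attained. On these instances, a good compression must support a matrix-valued flow of small total norm. We show that such a flow reaches a large part of the tree.

### 4.1 A family of linear programs

The construction needs matrices whose nonuniform averages are far from zero in almost every direction.

**Lemma 3** *Let $1\le k\le r$ be integers and $q:=kr$. There are $A_1,\dots,A_q\in\mathbb R^{r\times40r}$ with $\sum_iA_i=0$ and $\|A_i\|_{\rm op}\le1$ that have the following property. For every probability vector $\pi\in\mathbb R^q$, all but at most $k$ of the $r$ singular values of $\sum_i\pi_iA_i$ are at least $\frac1{16}\sqrt{\|\pi\|^2-1/q}$.*

*Proof* Let $\Omega_1,\dots,\Omega_q$ be independent standard Gaussian $r\times40r$ matrices, and put $\Omega(z):=\sum_iz_i\Omega_i$. Call an $r\times k$ matrix with orthonormal columns a frame. For a unit vector $z$ and a frame $V$, define
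$$f(z,V):=\|\Omega(z)^TV\|/\sqrt{40q}.$$
The variable $40qf^2$ is chi-square with $40q$ degrees of freedom. By the Chernoff bound, $f\notin[\frac12,2]$ with probability at most $2e^{-10q}$.

Take $\frac1{20}$-nets of the unit sphere and of the frames, the latter in the spectral norm. Each can be chosen with at most $41^q$ points. Since $41^2<e^8$, we have $f\in[\frac12,2]$ on all pairs of net points, except with probability $2e^{-2q}$.

The Gaussian bound $\Pr(\|\Omega_i\|_{\rm op}>\sqrt{40r}+\sqrt r+t)\le e^{-t^2/2}$ (see [18]) shows that $\max_i\|\Omega_i\|_{\rm op}\le2\sqrt{40r}$, except with probability $r^2e^{-14r}$. The two failure probabilities sum to less than one. Fix an outcome with both properties.

Let $L:=\max f$. Every $r\times k$ matrix of spectral norm at most one is a convex combination of frames. By bilinearity, moving $(z,V)$ to the nearest net points changes $f$ by at most $L/10$. Thus $L\le20/9$, and $f\ge\frac12-\frac29>\frac14$ everywhere. Taking $V$ to consist of left singular vectors, we see that fewer than $k$ singular values of $\Omega(z)$ lie below $\sqrt{40r}/4$.

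Define $A_i:=(\Omega_i-\frac1q\sum_j\Omega_j)/(4\sqrt{40r})$. Then $\sum_i\pi_iA_i=\Omega(\pi-\mathbf 1/q)/(4\sqrt{40r})$, and $\|\pi-\mathbf 1/q\|^2=\|\pi\|^2-1/q$. □

Fix these matrices and an integer $m\ge1$. Every nonleaf node $v$ has $mq$ children $vji$, arranged in groups $j=1,\dots,m$ with members $i=1,\dots,q$. There are $S=(mq)^h$ equally likely scenarios.

Every node has variables $\sigma_v\in\mathbb R$ and $z_v\in\mathbb R^r$. A nonleaf node also has variables $z_{vj}\in\mathbb R^r$ and $u_{vj}\in\mathbb R^{40r}$ for each group. Thus a node has at most $43mr$ variables. The matrices $T_v,W_v$ are those of the homogeneous system
$$\frac1m\sum_{j}z_{vj}=z_v,\qquad z_{vji}=z_{vj}+A_iu_{vj},\qquad\sigma_{vji}=\sigma_v.\tag{17}$$
The first equation belongs to node $v$, and the other two belong to node $vji$. Each $W_v$ has full row rank and depends only on the stage. We call a solution of (17) a *trajectory*.

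For a parameter $\eta>0$, we prescribe diagonal Hessian blocks. At a leaf, $H_v=I/S$. At other nodes, $H_v$ has the entry $\eta$ for $\sigma_v$ and $\eta^2$ for all other variables.

These blocks occur on the central path of a linear program. Take
$$Q_v=0,\qquad x_v=H_v^{-1/2}\mathbf 1,\qquad p_vd_v=\nu_v=H_v^{1/2}\mathbf 1,$$
set the equality multipliers to zero, and choose $b_v$ so that $x$ is feasible. This is the central point with barrier parameter one. The data at a node depend only on its stage and its last pair of indices, so they are stagewise independent.

**Lemma 4** *Fix $k,r,m,h$ and $\kappa>1$, and let $\eta$ be sufficiently small. Suppose that $\operatorname{cond}(w)\le\kappa$. Then there are matrices $F_v\in\mathbb R^{r\times r}$ that vanish at every scenario of weight zero and satisfy*
$$F_0=I,\qquad\sum_iF_{vji}=\frac{F_v}m,\qquad\sum_iA_i^TF_{vji}=0,\qquad\sum_\ell\|F_\ell\|\le\sqrt{\kappa r}.\tag{18}$$
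*The middle equations hold for every nonleaf $v$ and every group $j$. The index $\ell$ runs over the scenarios.*

*Proof* There are finitely many sets of scenarios. It therefore suffices to construct $F$ for a set that is retained by compressions with $\operatorname{cond}(w)\le\kappa$ along a sequence $\eta\to0$.

Let $\xi'$ be the root vector with $\sigma_0=1$ and all other entries zero. Then $\xi'\in\ker W_0$, $G[\xi']=1+O(\eta)$, and
$$\zeta:=G(w)[\xi']=\frac1S\sum_\ell w_\ell+\eta\sum_{v\text{ nonleaf}}w_v.$$
Put $\lambda_\ell:=w_\ell/(S\zeta)$, so that $\sum_\ell\lambda_\ell\le1$.

Take any trajectory $(\xi_v)$ with $\sigma=0$. Since $\sum_iA_i=0$, the average of $z_\ell$ over the scenarios equals $z_0$ on every trajectory. Hence $G[\xi_0]\ge\|z_0\|^2$. Also, $\eta w_v\le\zeta$ at nonleaf nodes, so
$$\frac{G(w)[\xi_0]}\zeta\le\sum_\ell\lambda_\ell\|z_\ell\|^2+\eta\sum_v\|\xi_v\|^2.$$
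The bound on the condition number gives $G[\xi_0]/G[\xi']\le\kappa\,G(w)[\xi_0]/\zeta$. Passing to a limit point of $\lambda$ as $\eta\to0$, we obtain
$$\|z_0\|^2\le\kappa\sum_\ell\lambda_\ell\|z_\ell\|^2\qquad\text{for every trajectory.}$$

Thus $(\sqrt{\lambda_\ell}z_\ell)_\ell\mapsto z_0$ is a well-defined linear map on a subspace, with norm at most $\sqrt\kappa$. Extend it by zero on the orthogonal complement, and denote its blocks by $R_\ell^T$. Then $\sum_\ell\|R_\ell\|^2\le\kappa r$. The matrices $F_\ell:=\sqrt{\lambda_\ell}R_\ell$ satisfy the last condition in (18) by Cauchy–Schwarz, and
$$z_0=\sum_\ell F_\ell^Tz_\ell\qquad\text{for every trajectory.}$$

Define $F_v$ as the sum of $F_\ell$ over the scenarios in $\mathcal V_v$. The other conditions in (18) come from three kinds of trajectories.

- Constant $z$, with $u=0$, gives $F_0=I$.
- Opposite constant values on two groups below $v$, with zero elsewhere, show that all group sums $\sum_iF_{vji}$ are equal.
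- A single control $u_{vj}=u$, with the constant value $A_iu$ on each subtree $\mathcal V_{vji}$, gives $\sum_iF_{vji}^TA_iu=0$. □

### 4.2 The number of retained scenarios

For a matrix $F$ with $r$ columns, let
$$|F|_p:=\Big(\frac1r\operatorname{tr}(F^TF)^{p/2}\Big)^{1/p}$$
be its normalized Schatten norm. For $1<p\le2$, the inequality of Ball, Carlen and Lieb [2] gives, for square matrices,
$$\tfrac12\big(|A+B|_p^2+|A-B|_p^2\big)\ge|A|_p^2+(p-1)|B|_p^2.$$
Let $\Phi$ be a random square matrix with mean $F$. Taking $A=(\Phi+F)/2$ and $B=(\Phi-F)/2$, and applying Jensen's inequality, we get
$$\mathbb E|\Phi-F|_p^2\le\frac2{p-1}\big(\mathbb E|\Phi|_p^2-|F|_p^2\big).\tag{19}$$
For $\kappa>1$, define
$$\rho:=\lceil500\kappa\rceil,\qquad\Lambda:=2^{14}\log\rho\,\log\kappa.$$

**Lemma 5** *If $r=\rho k$, every solution of (18) is nonzero on at least $\frac14e^{-q\Lambda}S$ scenarios.*

*Proof* Define $p\in(1,2)$ by $1/p=1-1/\log\rho$. Then $1/(p-1)\le\log\rho$. We also have $|F|_p\le|F|_2$, $|F_0|_p=1$, and $\sum_\ell|F_\ell|_2\le\sqrt\kappa$.

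*A random path.* At a node $v$ with $F_v\ne0$, choose a group $j$ uniformly. Then move to $vji$ with probability $\pi_i$, where
$$\pi_i:=\frac{|F_{vji}|_p}{\sum_{i'}|F_{vji'}|_p},\qquad g:=\frac{m\sum_i|F_{vji}|_p}{|F_v|_p}\ge1,\qquad\chi:=\|\pi\|^2-\frac1q.$$
Start at the root, and let $\pi^t,g_t,\chi_t$ be these quantities at step $t$. The path visits only nodes with $F_v\ne0$. A reachable node $v$ at depth $t$ is visited with probability
$$\Pr(v)=\frac{|F_v|_p}{g_1\cdots g_t}\le|F_v|_p.\tag{20}$$
Hence $\mathbb E[g_1\cdots g_h]\le\sqrt\kappa$. By the inequalities of Jensen and Markov,
$$\Pr\Big(\sum_t\log g_t>2\log\kappa\Big)\le\frac14.\tag{21}$$

Call $v$ *spread* if $|F_v|_p\ge|F_v|_2/(4\sqrt\kappa)$. The nodes at which a path first fails to be spread have disjoint subtrees. By (20), the probability of meeting one is at most
$$\frac1{4\sqrt\kappa}\sum_\ell|F_\ell|_2\le\frac14.\tag{22}$$

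*One step from a spread node.* Fix a reachable nonleaf node $v$ that is spread, and a group $j$. Put $\bar A:=\sum_i\pi_iA_i$. By Lemma 3, there is an orthogonal projector $P$ of rank at most $k$ with $\bar A\bar A^T\succeq(\chi/256)(I-P)$. Hölder's inequality gives
$$|PF_v|_p\le\Big(\frac kr\Big)^{1/p-1/2}|F_v|_2=\frac e{\sqrt\rho}|F_v|_2\le\frac{|F_v|_2}{8\sqrt\kappa}\le\frac12|F_v|_p.$$
Therefore
$$|\bar A^TF_v|_p\ge\frac{\sqrt\chi}{16}|(I-P)F_v|_p\ge\frac{\sqrt\chi}{32}|F_v|_p.\tag{23}$$

Now draw $i$ from $\pi$ and put $\Phi:=mF_{vji}/\pi_i$. By (18), $\mathbb E\Phi=F_v$ and $\mathbb E[A_i^T\Phi]=0$. Also $|\Phi|_p=g|F_v|_p$ for every outcome. Since $\bar A^TF_v=\mathbb E[A_i^T(F_v-\Phi)]$ and $\|A_i\|_{\rm op}\le1$, inequality (19) gives
$$|\bar A^TF_v|_p^2\le2\log\rho\,(g^2-1)|F_v|_p^2.$$
Comparison with (23) yields $g^2\ge1+\chi/(2^{11}\log\rho)$. As $\chi\le1$ and $\log(1+x)\ge x/2$ on $[0,1]$,
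$$\chi\le2^{13}\log\rho\,\log g.$$
Together with (21) and (22), this shows that $\sum_t\chi_t\le\Lambda$ with probability at least $\frac12$.

*Counting.* To each reachable scenario assign the number
$$\alpha_\ell:=\Pr(\ell)\prod_{t=1}^h\frac{\sqrt m}{\|\pi^t\|}.$$
It is a product of one-step factors $\pi_i/(\sqrt m\|\pi\|)$. The squares of these factors sum to one over the children of each node, so $\sum_\ell\alpha_\ell^2=1$. On the other hand,
$$\sum_\ell\alpha_\ell=\mathbb E\prod_t\Big(\frac{mq}{1+q\chi_t}\Big)^{1/2}\ge\frac12\big(Se^{-q\Lambda}\big)^{1/2}.$$
By Cauchy–Schwarz, the number of reachable scenarios is at least the square of the last quantity. □

The fraction $\frac14e^{-q\Lambda}$ depends on neither the horizon nor the number of groups. It remains to choose the parameters.

**Theorem 2** *There is an absolute constant $c_2>0$ with the following property. For all $n,h\ge1$ and $\kappa>1$, there is a linear program of the form (1) with stagewise independent data, and a point on its central path, at which every compression with $\operatorname{cond}(w)\le\kappa$ has size at least*
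$$\Big[c_2n\Big(1+\min\Big\{\frac n\kappa,\ \frac1{\log(e\kappa)}\sqrt{\frac h{\kappa-1}}\Big\}\Big)\Big]^h.$$

*Proof* Let $k^*:=\min\{n/(43\rho),\sqrt{h/(\rho\Lambda)}\}$.

If $k^*\ge1$, take $k=\lfloor k^*\rfloor$, $r=\rho k$, and $m=\lfloor n/(43r)\rfloor\ge1$. Each node has at most $n$ variables, $mq\ge nk/86$, and $q\Lambda=\rho k^2\Lambda\le h$. By Lemmas 4 and 5, the size is at least $\frac14(nk/(86e))^h$.

If $k^*<1$ and $n\ge43$, take $k=r=q=1$ and $m=\lfloor n/43\rfloor$. Then (18) forces $F_\ell=m^{-h}$ at every scenario, so the size is at least $m^h\ge(n/86)^h$. If $n<43$, the bound $(n/86)^h$ holds for every instance, because the size is at least one.

In all cases, the $h$-th root of the size is at least an absolute constant times $n(1+k^*)$. Finally, $\rho\le501\kappa$, $\log\rho\le7\log(e\kappa)$, and $\kappa\log\kappa\le(\kappa-1)\log(e\kappa)$. Thus $\rho\Lambda=O\big((\kappa-1)\log^2(e\kappa)\big)$, which gives the stated bound. □

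Let $S^*(n,h,\kappa)$ be the smallest size that achieves condition number $\kappa$ on every instance. For any fixed $\kappa_0$, Theorems 1 and 2 give
$$S^*(n,h,\kappa)^{1/h}\asymp n\min\Big\{n,\sqrt{\frac h{\kappa-1}}\Big\}\qquad\text{for }1+\frac1h\le\kappa\le\kappa_0,$$
with constants depending only on $\kappa_0$. In particular, once $h\ge n^2$, a bounded condition number requires the same order of branching as exact compression.

The theorems also describe a two-stage budget used at every stage. Suppose that $n\ge h\ge2$ and that $(An)^h$ scenarios are allowed, for a fixed $A\ge2c_1$. Then the best condition number that can be guaranteed lies between $\Omega(h/\log^2h)$ and $1+h$.

## 5 Conclusions and future work

Scenario compression extends to convex multistage programs at a worst-case price of $\min\{n,\sqrt h\}$ in the effective branching factor, when the condition number is fixed. This price is lower than node-by-node sparsification suggests. No choice of representatives and weights avoids it, even for stagewise independent linear programs.

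The lower bound concerns the size of the compressed tree. It does not limit other kinds of KKT solvers, and it does not bound Krylov iteration counts from below.

Three questions remain open. For unbounded $\kappa$, the two bounds differ by a factor of up to $\log(e\kappa)$ per stage. The upper bound uses exact Schur complements and real weights, so an inexpensive construction, or one with cardinality weights, would need further ideas. Finally, the hard instances have random technology matrices, and better compression may be possible when only costs and right-hand sides are random.
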